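# How Fast Measurement Noise Must Compound: Finite-Memory Imitation of Quasi-Periodic Experts on Stable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that acts on noisy measurements can drift away from an expert in persistent motion, even when the expert has been learned exactly. Balim, Hu, Zhang and Li posed the problem of minimizing this drift, measured by the expected maximum trajectory discrepancy. We determine the optimal value over $T$ steps, up to logarithmic factors, for time-invariant policies with finite or no memory under Gaussian sensor noise of size $\sigma$. The plant may be nonlinear, but must be open-loop exponentially stable and controllable along the expert's motion. That motion is quasi-periodic, with frequencies in an explicit set of full measure. For a $d$-dimensional linear system whose closed-loop modes are all undamped oscillations, started in the unit ball, the optimum over memoryless policies is $\min\{1,\sigma T^{1/(d+4)}\}$. Every static linear policy, including the expert itself, incurs at least order $\min\{1,\sigma\sqrt T\}$. On a closed orbit of a nonlinear system, the best memoryless policy keeps the expert's phase for about $\sigma^{-3d}$ steps. The policy attaining these rates stores an error-corrected counter in small displacements of the plant.

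## I. Introduction

Imitation learning (IL) builds a controller from demonstrations. Its central difficulty is that small errors accumulate along a trajectory [2]. Most of the theory concerns errors made in learning. For behavior cloning (BC) with the logarithmic loss, they need not grow with the horizon [3], while in continuous control they can grow exponentially [4]. Incremental stability of the expert prevents this growth when combined with derivative matching [5] or, on stable plants, with action chunking [6]. Recent work also treats quantized actions [7], noisy demonstrations [8], [9], and the statistical cost of multi-step predictors [10].

Measurement noise during execution is a second source of error, and more data does not remove it. Balim et al. [1] formulate IL with this noise included. The dynamics are known, a memoryless policy acts on noisy states, and the goal is to minimize its expected maximum distance from the expert's trajectory. For stable linear plants they bound the error in the learned gain, which they use as a proxy for this goal.

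Their coverage assumption, if it holds along arbitrarily long bounded trajectories, places every closed-loop eigenvalue on the unit circle. Such an expert never forgets a perturbation, and the same is true of the phase of a gait. In a smooth oscillator, noise makes the phase diffuse [11], so the discrepancy grows like $\sigma\sqrt T$. Two questions remain: how small can the discrepancy be made, and does recovering the expert achieve it?

The closest earlier results come from control with limited information. Quantizing controllers can beat linear ones by an unbounded factor in Witsenhausen's problem [12], [13]. Lipsa and Martins [14] showed that nonlinear controllers help in multi-stage memoryless control, and Polyanskiy and Wu [15] found the optimal long-horizon rate for that problem. There the task is to preserve a fixed value, and the controller may depend on time. Here the target moves and the policy is time-invariant, so it must also keep time.

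Several of our ingredients have precedents. Karpelevich's theorem [16] limits how long a finite Markov chain can sustain an oscillation; see [17] for a continuous-time counterpart. Alternating between integer periods is the principle of fractional-$N$ frequency synthesis [18]. Robust positioning sequences encode a position in a noisy local observation [19]. Trained agents without memory have been observed to keep time through their own movements [20]. To our knowledge, the optimal value of the objective in [1] was not known for persistent motion, even in the linear case.

*Contribution:* We determine this value up to logarithmic factors, for stable, locally controllable plants and quasi-periodic experts with typical frequencies. The lower bound covers every measurable time-invariant policy with $M$ memory states, even one designed with full knowledge of the expert. The upper bound is attained by a deterministic lookup table and applies to plants with a single input. Both bounds express the same fact: at tolerance $\varepsilon$, the plant supplies about $(\varepsilon/\sigma)^d$ distinguishable states at each point of the motion, and these are as useful as controller memory. In the linear case, exact recovery of the expert is consequently suboptimal by a power of the horizon.

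*Notation:* The Euclidean norm is $|\cdot|$. On $\mathbb T^k=\mathbb R^k/\mathbb Z^k$, $\|\theta\|$ is the largest distance of a coordinate of $\theta$ from the integers. Constants $c,C>0$ depend only on the plant and the expert, and may change between lines. With $\ell=\log(3TM/\sigma)$, we write $X\lesssim Y$ for $X\le C\ell^C Y$, and $X\approx Y$ when this holds in both directions.

## II. Problem Setup and Preliminaries

The plant is $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. The expert sees the true state and applies $u_t=\pi^{\exp}(x_t^{\exp})$. The learner starts from the same state $x_0$ and evolves by

$$
\hat y_t=\hat x_t+\xi_t,\qquad (\hat u_t,z_{t+1})=\hat\pi(\hat y_t,z_t),\qquad \hat x_{t+1}=f(\hat x_t,\hat u_t).
$$

The noises $\xi_t\sim\mathcal N(0,\sigma^2I)$ are independent, with $0<\sigma\le1$. The memory $z_t$ lies in $\{1,\dots,M\}$, and $z_0=1$. Let $\Pi_M$ be the set of all measurable policies of this form. They may use fresh randomness at each step, and they may depend on $T$ and $\sigma$, but not on $t$.

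For a set $\mathcal X$ of initial states, the *imitation gap* and its optimal value are

$$
\mathrm{Gap}(\hat\pi;\mathcal X)=\sup_{x_0\in\mathcal X}\mathbb E\max_{0\le t\le T}|x_t^{\exp}-\hat x_t|,\qquad
\mathrm{Gap}^\star_M(\mathcal X)=\inf_{\hat\pi\in\Pi_M}\mathrm{Gap}(\hat\pi;\mathcal X).
$$

The case $M=1$ is the objective in [1, Eq. (5)], taken uniformly over initial states.

**Assumption 1 (stable plant).** The map $f$ is $C^1$. There are $C_0\ge1$ and $\rho\in(0,1)$ such that any two trajectories driven by the same inputs satisfy $|x_t-x'_t|\le C_0\rho^t|x_0-x'_0|$.

**Assumption 2 (persistent, controllable motion).** There are $1\le k<d$, a bi-Lipschitz embedding $\gamma:\mathbb T^k\to\mathbb R^d$, and $\alpha\in\mathbb T^k$ such that $\pi^{\exp}\circ\gamma$ is continuous and

$$
f\big(\gamma(\theta),\pi^{\exp}(\gamma(\theta))\big)=\gamma(\theta+\alpha).
$$

Along every expert trajectory in $\Gamma=\gamma(\mathbb T^k)$, we have $\partial_uf\ne0$, and the derivative of $x_\nu$ with respect to $(u_0,\dots,u_{\nu-1})$ is onto, for a fixed integer $\nu$.

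The case $k=1$ is a closed orbit, such as a sampled limit cycle.

**Assumption 3 (typical frequencies).** For some $c_0>0$ and all integers $r\ge1$,

$$
r\prod_{i=1}^k\|r\alpha_i\|\ge c_0(\log 2r)^{-k-1}.
$$

Almost every $\alpha$ satisfies Assumption 3. This follows from the Borel–Cantelli lemma, because $\{\alpha:\prod_i\|r\alpha_i\|<t\}$ has measure $O(t\log^{k-1}(1/t))$ for small $t$.

Throughout, we set $\kappa=1+2/k$.

## III. Proposed Solution

This section describes the policy informally. Appendices B and C give the exact construction.

### A. Behavior Cloning

Consider the ideal outcome of BC, in which a linear expert $K^\star$ is recovered exactly. Each step then adds $BK^\star\xi_t$ to the state. If the closed loop has undamped modes, these errors form a random walk of size $\sigma\sqrt T$. Theorem 3 shows that no other gain improves this order.

### B. Keeping Phase with a Counter

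Suppose instead that the controller has a reliable counter with about $N$ states. It can replay $q\le N$ steps of the expert's motion and then restart. Each restart shifts the phase by $q\alpha \bmod 1$, which is about $N^{-1/k}$ for a good choice of $q$.

We choose randomly among several such periods, so that the shift has mean zero. There are about $T/N$ restarts, and the total phase error is about

$$
N^{-1/k}\sqrt{T/N}=\sqrt{T/N^{\kappa}}. \tag{1}
$$

### C. Storing the Counter in the Plant

A tube of radius $\beta$ around $\Gamma$ contains about $\beta^{d-k}/\sigma^d$ states that the sensor can tell apart. Together with the memory, this gives

$$
N=M\beta^{d-k}/\sigma^d \tag{2}
$$

possible *codewords*. We assign each counter value a codeword near the corresponding expert state. Consecutive codewords must be joined by one step of the plant, which may have only one input. The Lovász local lemma shows that this constraint costs only logarithmic factors.

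### D. Implementation

The policy is a finite table of codewords and inputs. At each step it does the following.

1. It finds the codeword nearest to $(\hat y_t,z_t)$.
2. If the counter is zero, it selects the next period from the low-order digits of $\hat y_t$.
3. It applies the input that leads from this codeword to its successor, and writes the successor's memory symbol.

Stability of the plant pulls the state onto the codewords. After a short transient, decoding is correct with high probability, and noise affects the motion only through the choice of period.

## IV. Performance Guarantees

**Theorem 1 (optimal imitation gap).** *Under Assumptions 1–3 there is a constant $T_0$ such that, for all $T\ge T_0$, $M\ge1$ and $0<\sigma\le1$,*

$$
\mathrm{Gap}^\star_M(\Gamma)\approx\varepsilon_\star:=\min\left\{1,\ \sigma+\Big[T\big(\sigma^d/M\big)^{\kappa}\Big]^{1/(d\kappa-k)}\right\}.
$$

*The upper bound is attained by a deterministic policy that takes finitely many values.*

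*Proof sketch.* The policy of Section III pays $\beta$ for leaving $\Gamma$ and (1) for its phase error. Balancing these terms using (2) gives $\varepsilon_\star$. The lower bound follows from Theorem 2 and the uncertainty in the initial phase. The full proof is in Appendices A–C. ∎

For a closed orbit, the term in $\varepsilon_\star$ that grows with $T$ is $(T\sigma^{3d}/M^3)^{1/(3d-1)}$. Up to logarithms, a fixed small tolerance can therefore be kept for $M^3\sigma^{-3d}$ steps, and $(T\sigma)^{1/3}$ memory states are necessary and sufficient to keep the gap at the noise level.

The lower bound holds in a stronger form, which separates distance from the orbit and error in phase.

**Theorem 2 (tracking time of any policy).** *Under Assumptions 1–3, let $\sigma\le\beta\le\varepsilon\le c$ and $\hat\pi\in\Pi_M$. Suppose that for some $x_0\in\Gamma$, with probability at least $0.95$,*

$$
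\mathrm{dist}(\hat x_t,\Gamma)\le\beta\quad\text{and}\quad|\hat x_t-x_t^{\exp}|\le\varepsilon\qquad\text{for all }t\le T.
$$

*Then $T\le C\varepsilon^2N^\kappa(\log 2N)^4$, where $N$ is given by (2).*

*Proof sketch.* Averaging the learner's multi-step predictors gives an approximate eigenfunction of its closed loop. Within $O(N)$ steps, the learner visits two states that the sensor cannot reliably distinguish, even from their entire futures. The eigenfunction must nearly agree at these states, although it has rotated by $r\alpha$ in the $r$ steps between them. Assumption 3 bounds this rotation from below. The full proof is in Appendix A. ∎

Thus staying close to the demonstrated orbit has a price. For $k=M=1$, a policy that stays within the noise level of the orbit loses the phase after at most about $\sigma^{-3}$ steps, compared with $\sigma^{-3d}$ for the best policy.

We next turn to linear systems, where we allow every initial state in the unit ball $\mathbb B$. Other radii follow by scaling.

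**Theorem 3 (linear systems and comparison with cloning).** *Let $f(x,u)=Ax+Bu$, where $A$ has spectral radius below one and $(A,B)$ is controllable. Let $\pi^{\exp}(x)=K^\star x$. Suppose that $F=A+BK^\star$ has $k\ge1$ pairs of simple eigenvalues $e^{\pm2\pi\mathrm i\alpha_j}$, that $\alpha$ satisfies Assumption 3, and that all other eigenvalues lie inside the unit circle. Then, for some constant $T_0$ and all $T\ge T_0$, $M\ge1$ and $0<\sigma\le1$,*

$$
\mathrm{Gap}^\star_M(\mathbb B)\approx\varepsilon_{\rm lin}:=\min\Big\{1,\ \sigma\max\big\{1,(T^{1/\kappa}/M)^{1/d}\big\}\Big\}.
$$

*Every policy of the form $\hat u_t=\hat K\hat y_t$ has gap at least $c\min\{1,\sigma\sqrt T\}$.*

*Proof sketch.* For the lower bound, apply Theorem 1 to an invariant torus of radius $\varepsilon_{\rm lin}$. For the upper bound, build one table for each torus in a grid, and follow the expert until the damped modes have decayed. The last claim is a variance computation. The full proof is in Appendix D. ∎

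When all closed-loop modes are undamped oscillations, $d=2k$ and

$$
\mathrm{Gap}^\star_1(\mathbb B)\approx\min\{1,\sigma T^{1/(d+4)}\}.
$$

Finally, the rate of Theorem 1 can be reached from data. Call a class of experts *uniform* if its members satisfy Assumptions 2 and 3 with common constants. This includes the values of $k$ and $\nu$, upper bounds on states and inputs along $\Gamma$, and positive lower bounds on the norm of $\partial_uf$ and on the least singular value of the controllability matrix.

**Corollary 4 (one demonstration suffices).** *Suppose that the plant satisfies Assumption 1, that $f$ and $\sigma$ are known, and that the expert belongs to a known uniform class. There is $T_1\lesssim\varepsilon_\star^{-k}$ with the following property. From one demonstration on $\Gamma$ of length $T+T_1$, with states observed in independent $\mathcal N(0,\sigma^2I)$ noise, one can construct $\hat\pi\in\Pi_M$ such that $\mathrm{Gap}(\hat\pi;\Gamma)\lesssim\varepsilon_\star$ with probability at least $1-\sigma/T$.*

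The learner fits a single rollout to the whole demonstration and builds the table for the fitted expert (Appendix E). We make no claim about the running time of this fit.

## V. Examples

*Planar rotation.* Let $x_{t+1}=u_t$ in $\mathbb R^2$, and let the expert rotate the state by $2\pi\alpha$, where $\alpha=(\sqrt5-1)/2$. Before saturation, the expert run on noisy measurements has gap of order $\sigma T^{1/2}$. The memoryless optimum is $\sigma T^{1/6}$, up to logarithms.

*A nonlinear plant with one input.* For $d\ge2$ and the same $\alpha$, take

$$
f(x,u)=\big(x^{(2)},\dots,x^{(d)},\tfrac12\sin x^{(1)}+u\big),\qquad
\pi^{\exp}(x)=2\cos(2\pi\alpha)\,x^{(d)}-x^{(d-1)}-\tfrac12\sin x^{(1)}.
$$

The assumptions hold with $\nu=d$ and $\gamma(\theta)=(\cos2\pi(\theta+j\alpha))_{j=1}^d$. Each additional state coordinate multiplies the best tracking time by about $\sigma^{-3}$.

## VI. Conclusion

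For stable, locally controllable plants and quasi-periodic experts with typical frequencies, we determined how fast Gaussian measurement noise must compound under finite memory. The rate depends on the number of states that the sensor can resolve near the expert's motion. In linear systems, attaining it requires departing from the expert's policy.

The memory restriction matters: a policy with an exact clock has $M=T$ and stays at the noise level, up to logarithms. We have not determined the logarithmic factors. The optimal rates for open-loop unstable plants and for smooth policies remain open.

## Appendix

### A. Lower Bounds

Fix $\hat\pi\in\Pi_M$. Then $s_t=(\hat x_t,z_t)$ is a time-homogeneous Markov chain. Let $P$ be its transition operator and $(\mathcal F_t)$ its natural filtration. Lipschitz constants refer to the variable $x$, with $z$ fixed. For a random vector $X$, $\mathrm{Var}\,X=\mathbb E|X-\mathbb EX|^2$.

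**Lemma 5.** *Let $s=(x,z)$ and $s'=(x',z)$, with $|x-x'|\le\sigma$. For every bounded $\Lambda$-Lipschitz function $\Psi$ and every $j\ge0$,*

$$
|P^j\Psi(s')-P^j\Psi(s)|\le C|x-x'|\Big(\sigma^{-1}\sqrt{\mathrm{Var}_s\Psi(s_j)}+\Lambda\rho^j\Big).
$$

*Proof.* Run the chain from $s$, and drive a second copy $x'_t$ of the plant from $x'$ with the same inputs. The difference $h_t=x'_t-\hat x_t$ is determined before $\xi_t$ is drawn, and $|h_t|\le C_0\rho^t|x-x'|$. Put

$$
W=\prod_{t<j}\exp\Big(\frac{h_t^\top\xi_t}{\sigma^2}-\frac{|h_t|^2}{2\sigma^2}\Big).
$$

Under the measure with density $W$, the conditional law of $\hat y_t$ is $\mathcal N(x'_t,\sigma^2I)$ for $t<j$. Hence $P^j\Psi(s')=\mathbb E[W\Psi(x'_j,z_j)]$. Replacing $x'_j$ by $\hat x_j$ changes this by at most $\Lambda C_0\rho^j|x-x'|$.

Successive conditioning gives $\mathbb EW=1$ and

$$
\mathbb EW^2\le\exp\Big(\frac{C_0^2|x-x'|^2}{(1-\rho^2)\sigma^2}\Big)\le1+\frac{C|x-x'|^2}{\sigma^2}.
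$$

The claim follows from $|\mathbb E[(W-1)\Psi(s_j)]|^2\le\mathrm{Var}\,W\cdot\mathrm{Var}_s\Psi(s_j)$. ∎

**Proof of Theorem 2.** Let $E$ be the event in the statement. The $\beta$-neighborhood of $\Gamma$ is covered by $C\beta^{-k}$ balls of radius $2\beta$. After enlarging $N$ to an integer by a constant factor, we can therefore partition the pairs $(x,z)$ with $\mathrm{dist}(x,\Gamma)\le\beta$ into at most $N$ cells. Each cell has a fixed $z$ and diameter at most $\sigma$.

Since $N\ge\varepsilon^{-k}$, we have $\varepsilon^2N^\kappa\ge N$. We may thus assume that $H=\lfloor T/2\rfloor\ge2N$.

*Step 1: an approximate eigenfunction.* Let $b=\lfloor c_1/\varepsilon\rfloor$, where $c_1$ is a small constant and $\varepsilon\le c_1$. Define $\chi_i(\gamma(\theta))=e^{2\pi\mathrm ib\theta_i}$, and extend it to a $Cb$-Lipschitz map $\chi:\mathbb R^d\to\mathbb C^k$ with $|\chi_i|\le1$. Set

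$$
U=\mathrm{diag}(e^{2\pi\mathrm ib\alpha_i}),\qquad g=\frac1H\sum_{j=0}^{H-1}U^{-j}P^j\chi,\qquad Z_t=U^{-t}g(s_t).
$$

The function $g$ is bounded by $\sqrt k$. It is $C/\sigma$-Lipschitz by Lemma 5, because $b\le1/\sigma$. Telescoping gives

$$
|Pg-Ug|\le C/H. \tag{3}
$$

*Step 2: its modulus stays large.* By the Markov property,

$$
Z_t=\mathbb E\Big[\frac1H\sum_{j=t}^{t+H-1}U^{-j}\chi(\hat x_j)\,\Big|\,\mathcal F_t\Big].
$$

On $E$, for $j\le T$, each coordinate of $U^{-j}\chi(\hat x_j)$ is within $Cb\varepsilon\le1/4$ of the corresponding coordinate of $\chi(x_0)$, which has modulus one. Therefore $|Z_{t,i}|\ge3/4-2\,\mathbb P(E^c\mid\mathcal F_t)$ for $t\le H$.

By Doob's inequality, the event

$$
E_1=\Big\{\max_{t\le T}\mathbb P(E^c\mid\mathcal F_t)\le1/8\Big\}
$$

has probability at least $0.6$. Taking $t=T$ shows that $E_1\subset E$ almost surely. On $E_1$ we have $|g_i(s_t)|\ge1/2$ for all $i$ and all $t\le H$.

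*Step 3: an interval with little fluctuation.* By (3), the conditional mean increments of $Z$ are at most $C/H$. Since $Z$ is bounded, its martingale part is bounded by $C$ on $[0,H]$.

Martingale increments are orthogonal, so some interval $I=[t_0,t_0+2N]\subset[0,H]$ carries martingale variance at most $CN/H$. Doob's $L^2$ inequality and the bound on the mean increments give

$$
\mathbb E\Omega^2\le CN/H,\qquad\text{where }\Omega=\max_{t\in I}|Z_t-Z_{t_0}|.
$$

With probability at least $1/2$, we have $\max_{t\in I}\mathbb E[\Omega^2\mid\mathcal F_t]\le2\,\mathbb E\Omega^2$. This event meets $E_1$ in a set of positive probability. Almost surely on that set,

$$
\Omega^2\le CN/H,\qquad \mathrm{Var}\big(g(s_{t+N})\mid\mathcal F_t\big)\le CN/H\quad(t_0\le t\le t_0+N). \tag{4}
$$

Fix such an outcome.

*Step 4: a return to the same cell.* There are times $t<t'$ in $[t_0,t_0+N]$ for which $s_t$ and $s_{t'}$ lie in the same cell. Iterating (3) gives $|P^Ng-U^Ng|\le CN/H$. Lemma 5 with $j=N$, together with (4), then yields

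$$
|g(s_{t'})-g(s_t)|\le C\sqrt{N/H}+C\rho^N.
$$

With $r=t'-t$, we also have $|g(s_{t'})-U^rg(s_t)|=|Z_{t'}-Z_t|\le2\Omega$. Hence

$$
|(U^r-I)g(s_t)|\le C\sqrt{N/H}+C\rho^N. \tag{5}
$$

The expert's states at times $t$ and $t'$ are within $2\varepsilon+\sigma$, so $\|r\alpha\|\le C\varepsilon$. For small $c_1$ this gives $b\|r\alpha\|\le1/2$. By Step 2 and Assumption 3, the left side of (5) is at least

$$
2b\|r\alpha\|\ge c\,\varepsilon^{-1}N^{-1/k}(\log2N)^{-2}.
$$

The quantity $\rho^NN^{1/k}(\log2N)^2$ is bounded, so the last term of (5) can be absorbed when $\varepsilon$ is small enough. Thus $H\le C\varepsilon^2N^\kappa(\log2N)^4$. ∎

**Proof of the lower bound in Theorem 1.** Let $G=\mathrm{Gap}(\hat\pi;\Gamma)$. We first show that $G\ge c\sigma$.

Take $x,x'\in\Gamma$ whose phases are at distance $h=c_2\sigma$, and let $s=(x,1)$ and $s'=(x',1)$. The two expert trajectories remain at least $c_3h$ apart. Put

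$$
\Psi(\cdot)=\min\{1,|\cdot-x_{T_0}^{\exp}|/(c_3h)\},
$$

where $x^{\exp}$ starts at $x$. For small $c_2$ and large $T_0$, Lemma 5 gives

$$
|P^{T_0}\Psi(s')-P^{T_0}\Psi(s)|\le Cc_2+C\rho^{T_0}\le1/2.
$$

On the other hand, $P^{T_0}\Psi(s)\le G/(c_3h)$ and $P^{T_0}\Psi(s')\ge1-G/(c_3h)$. So $G\ge c_3h/4$.

Now put $\beta=\varepsilon=\max\{20G,\sigma\}\le CG$. If $\varepsilon$ exceeds the constant in Theorem 2, then $G\ge c$ and we are done. Otherwise Markov's inequality verifies the hypothesis of that theorem. Since $2+(d-k)\kappa=d\kappa-k$, it gives

$$
T\lesssim\varepsilon^{d\kappa-k}(M/\sigma^d)^\kappa.
$$

Hence $G\gtrsim\varepsilon_\star$. ∎

### B. Construction of the Codewords

For Theorem 3 we need tori with unequal side lengths. Given $a\in(0,C]^k$, put

$$
\|\theta\|_a=\max_ia_i\|\theta_i\|,\qquad V=\prod_ia_i,
$$

and assume that $\gamma$ is bi-Lipschitz for $\|\cdot\|_a$. Theorem 1 uses $a=(1,\dots,1)$, and Theorem 3 uses the tori (7) below. All constants are independent of $a$.

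We use two classical results.

- *Minkowski's second theorem* [21]. The product of the successive minima of a lattice in the sup norm is at most its covolume.
- *The Lovász local lemma* [22]. Let finitely many events be determined by independent random variables. Suppose that, for each event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then with positive probability none occurs.

**Lemma 6.** *Let $0<\eta\le\min_ia_i$ and $Q=V/\eta^k$. There is an integer $L$ with $Q\le L\le CQ(\log3Q)^C$ such that, for every $\theta$:*

*(i) some multiple $q$ of $\nu$ in $[L,2L]$ satisfies $\|q\alpha-\theta\|_a\le\eta$;*

*(ii) for every $\beta\ge\eta$, at most $C(\log3Q)^C(\beta/\eta)^k$ integers $r\in[0,2L]$ satisfy $\|r\alpha-\theta\|_a\le\beta$.*

*Proof.* For any $Q'\ge1$, Assumption 3 gives

$$
r\ge1,\quad\|r\alpha\|_a\le(V/Q')^{1/k}\quad\Longrightarrow\quad r\ge R(Q'):=cQ'(\log3Q')^{-k-1}.
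$$

Let $\mu=C_1(\log3Q)^{k+1}$, $Q'=\mu^kQ$ and $\eta'=\eta/\mu$. Consider the lattice of points

$$
\Big(\frac r{R(Q')},\ \Big(\frac{a_i(r\alpha_i-j_i)}{\eta'}\Big)_{i\le k}\Big),\qquad r\in\nu\mathbb Z,\quad j\in\mathbb Z^k.
$$

It has no nonzero point of sup norm below one, and its covolume is $\nu Q'/R(Q')$. By Minkowski's theorem, all its successive minima are at most $C(\log3Q')^{k+1}$. Its covering radius is at most half their sum, hence at most $\mu$ if $C_1$ is large.

Take $L=\lceil\max\{Q,2\mu R(Q')\}\rceil$. A lattice point within distance $\mu$ of $\big(3L/(2R(Q')),(a_i\theta_i/\eta')_i\big)$ proves (i).

For (ii), cover the ball by $(C\beta/\eta)^k$ sets of diameter $\eta$. The integers $r$ for which $r\alpha$ lies in one such set are $R(Q)$-separated. There are at most $1+2L/R(Q)$ of them in $[0,2L]$. ∎

**Lemma 7.** *Let $\beta\le c$, $\theta\in\mathbb T^k$ and $|e_0|\le\beta$. Let $e,e',w$ be independent and uniform on the centered balls of radius $\beta$ in $\mathbb R^d$, $\mathbb R^d$ and $\mathbb R^{m\nu-d}$. These variables determine a plant trajectory with*

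$$
x_0=\gamma(\theta)+e_0+e,\qquad x_\nu=\gamma(\theta+\nu\alpha)+e',
$$

*whose states and inputs are within $C\beta$ of the expert's. For every ball $\mathcal B$ of radius $\Delta\le\beta$,*

$$
\mathbb P(x_j\in\mathcal B)\le C(\Delta/\beta)^d\quad(0\le j\le\nu),\qquad
\mathbb P(x_j\in\mathcal B\mid e)\le C\Delta/\beta\quad(1\le j\le\nu).
$$

*Proof.* Let $(\tilde x,\tilde u)$ be the deviations of the initial state and the $\nu$ inputs from the expert's. Let $\tilde u_{\ker}$ be the orthogonal projection of $\tilde u$ onto the kernel of the controllability matrix, identified with $\mathbb R^{m\nu-d}$. The map

$$
(\tilde x,\tilde u)\mapsto\big(\tilde x,\ x_\nu-\gamma(\theta+\nu\alpha),\ \tilde u_{\ker}\big)
$$

has an invertible derivative at zero. By the inverse function theorem and compactness, it has a bi-Lipschitz inverse on a ball, with radius and constants independent of $\theta$.

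Apply this inverse to $(e_0+e,e',w)$. The resulting $(\tilde x,\tilde u)$ lies in a ball of radius $C\beta$ and has density at most $C\beta^{-d-m\nu}$. Given $e$, the density of $\tilde u$ is at most $C\beta^{-m\nu}$.

The matrix $[\partial_xf\ \ \partial_uf]$ is onto at every point of the motion, since its range contains that of the controllability matrix ending with this step. By induction, the derivative of $x_j$ in $(\tilde x,\tilde u)$ is onto, uniformly in $\theta$. On a small ball, $x_j$ is therefore a bi-Lipschitz function of some $d$ coordinates when the others are fixed. Fubini's theorem gives the first probability bound.

Since $\partial_uf\ne0$, some coordinate of $x_j$ has derivative bounded away from zero in some coordinate of $u_{j-1}$. The same argument gives the second bound.

For a linear plant, all these maps are linear and do not depend on the torus. ∎

**Parameters.** Choose $\delta=C\sigma\sqrt\ell$ so that

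$$
\mathcal G=\{C_0|\xi_t|\le\delta\text{ for all }t\le T\}
$$

has probability at least $1-\sigma$. Put $\Delta=7\delta/(1-\rho)$. Let $\lambda=C\ell^C\ge\Delta/\sigma$ be sufficiently large, and take

$$
\lambda^2\sigma\le\beta\le c\min\{1,a_1,\dots,a_k\},\qquad S=M(\beta/\sigma)^d,\qquad \eta=\lambda\beta S^{-1/k}. \tag{6}
$$

Then $\eta\le\beta/\lambda$ and $\Delta\le\beta/\lambda$. Also $\log(3V/\eta^k)\le C\ell$, with $C$ independent of $\lambda$. Take $L$ from Lemma 6.

**The counter.** For each sign vector $\omega\in\{\pm1\}^k$, Lemma 6(i) gives a multiple $q_\omega$ of $\nu$ in $[L,2L]$ and a vector $J_\omega\in\mathbb R^k$ with

$$
q_\omega\alpha\equiv J_\omega\pmod1,\qquad \omega_ia_iJ_{\omega,i}\in[\eta,3\eta].
$$

The $q_\omega$ are distinct, and they exceed $\nu$ for large $\lambda$. The vectors $J_\omega$ meet every open orthant, so no hyperplane separates them from zero. Hence there are probabilities $p_\omega$ with $\sum_\omega p_\omega J_\omega=0$.

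Form a directed graph from $2^k$ loops, of lengths $q_\omega$, that share a single vertex $o$. The *counter* $n(v)$ of a vertex is the number of steps from $v$ to $o$, with $n(o)=0$. Its *reference point* is $\bar x(v)=\gamma(-n(v)\alpha)$.

All counters $0,\dots,L$ occur. By Lemma 6(i), shifted by $L$, the reference points are therefore $C\eta$-dense in $\Gamma$.

**Lemma 8.** *There are codewords $(x_v,z_v)$ for the vertices and bounded inputs $u_{vv'}$ for the edges such that:*

*(i) $x_{v'}=f(x_v,u_{vv'})$ on every edge $v\to v'$;*

*(ii) $|x_v-\bar x(v)|\le C\beta$ for every $v$;*

*(iii) if $n(v)\ne n(v')$, then $z_v\ne z_{v'}$ or $|x_v-x_{v'}|>\Delta$.*

*Proof.* Draw the symbols $z_v$ independently and uniformly. Call $v$ an *anchor* if $\nu$ divides $n(v)$. For each anchor, set $x_v=\bar x(v)+e_v$, with independent $e_v$ uniform on the ball of radius $\beta$.

Join consecutive anchors by Lemma 7, using an independent $w$ for each segment. On the first segment of loop $\omega$, take $\theta=-q_\omega\alpha$ and $e_0=\gamma(0)-\gamma(\theta)$, so that $|e_0|\le C\eta\le\beta$. On all other segments, take $e_0=0$. Properties (i) and (ii) then hold surely.

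Call a violation of (iii) a *conflict*. Fix $v$, and consider two kinds of vertices $v'$.

*The two codewords share no random variable.* By (ii), a conflict requires their reference points to be within $C\beta$. By Lemma 6(ii), there are at most $C\ell^CS/\lambda^k$ such vertices $v'$. By Lemma 7, each conflict has probability at most

$$
C(\Delta/\beta)^d/M\le C\ell^{d/2}/S.
$$

*The two codewords share a variable.* The vertices then lie at signed offsets $j,j'\in(-\nu,\nu)$ from a common anchor. There are at most $C$ such vertices $v'$.

- If $j\ne j'$, their phases differ by $(j-j')\alpha$, up to an error of $6\eta$. Their reference points are thus at least $c\min_ia_i$ apart. A conflict is impossible when the constant in (6) is small.
- If $j=j'\le0$, their counters agree, so there is no conflict.
- If $j=j'>0$ and $v\ne v'$, they lie on the first segments of different loops and share only $e_o$. The conditional bound in Lemma 7 gives conflict probability at most $C\Delta/\beta\le C/\lambda$.

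The conflicts involving $v$ therefore have total probability at most $C\ell^C\lambda^{-k}+C/\lambda$. Each vertex shares variables with at most $C$ others. For a sufficiently large $\lambda=C\ell^C$, the local lemma gives an outcome with no conflict. ∎

### C. Tracking Error of the Policy

Define

$$
D(x,x')=\sup\rho^{-t}|x_t-x'_t|,
$$

where the supremum is over $t\ge0$ and over common input sequences applied from $x$ and $x'$. By Assumption 1, this is a metric with

$$
|x-x'|\le D(x,x')\le C_0|x-x'|,\qquad D(f(x,u),f(x',u))\le\rho D(x,x').
$$

In particular, bounded inputs produce bounded states. Extend $D$ to pairs $(x,z)$ by adding $\beta\mathbf 1\{z\ne z'\}$, and identify each vertex with its codeword. Vertices with different counters are then at distance at least $\Delta$.

**The policy.** Let $v_t$ be the vertex nearest to $(\hat y_t,z_t)$, with ties broken in a fixed order. If $v_t\ne o$, let $v_t^+$ be its successor. If $v_t=o$, let $v_t^+$ be the first vertex of loop $\omega_t$. To select $\omega_t$, partition $[0,1)$ into intervals of lengths $p_\omega$, and find the one containing the fractional part of $T\hat y_t^{(1)}/\sigma$. Apply the input on the edge $v_t\to v_t^+$, and set $z_{t+1}=z_{v_t^+}$.

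**Lemma 9.** *Assume (6) and $T\le V\beta^{-k}S^\kappa$. If $|x_0-\gamma(\theta_0)|\le C\beta$, then*

$$
\mathbb E\max_{t\le T}|\hat x_t-\gamma(\theta_0+t\alpha)|\lesssim\beta.
$$

*Proof.* The states are bounded, so $\mathcal G^c$ contributes at most $C\sigma$.

*Decoding.* Work on $\mathcal G$, and put $d_t=D(s_t,v_t)$. Density of the reference points gives $d_0\le C\beta$. Lemma 8(i) and nearest-neighbor decoding give

$$
D(s_{t+1},v_t^+)\le\rho d_t,\qquad d_{t+1}\le\rho d_t+2\delta.
$$

Thus $d_t\le C\beta$ always, and $d_t\le3\delta/(1-\rho)$ for $t\ge t_1=\lceil C\ell\rceil$. It follows that $D(v_{t+1},v_t^+)\le d_t+d_{t+1}$ is always at most $C\beta$, and is less than $\Delta$ for $t\ge t_1$. Hence

$$
n(v_{t+1})=n(v_t^+)\qquad(t\ge t_1).
$$

*Phase error.* Let $\phi_t=-n(v_t)\alpha-\theta_0-t\alpha\in\mathbb T^k$. The tracking error is at most $C\beta+C\|\phi_t\|_a$, and $\|\phi_0\|_a\le C\beta$. Moreover,

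$$
\phi_{t+1}-\phi_t=-\big(n(v_{t+1})-n(v_t^+)\big)\alpha-J_{\omega_t}\mathbf 1\{v_t=o\}.
$$

Each increment has norm at most $C\beta$, so the steps $t\le t_1$ contribute at most $C\ell\beta$. For $t>t_1$, the first term vanishes, and $v_t=o$ exactly when $v_{t-1}^+=o$. These times are at least $L$ apart.

*Accumulation of the jumps.* We now work on the whole probability space, without conditioning on $\mathcal G$. Consider the first $\lceil T/L\rceil$ times $t\in(t_1,T]$ with $v_{t-1}^+=o$, or all of them if there are fewer. On $\mathcal G$ these include all the remaining jumps. Whether $t$ is such a time is determined before $\xi_t$ is drawn.

Given the past, $T\hat y_t^{(1)}/\sigma$ is Gaussian with standard deviation $T$. The density of its fractional part differs from one by at most the total variation of this Gaussian density, which is below $1/T$. Each jump coordinate $a_iJ_{\omega_t,i}$ is therefore bounded by $3\eta$ and has conditional mean at most $3\eta/T$ in absolute value.

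By Doob's inequality, the expected maximum of the partial sums is at most

$$
C\eta\sqrt{\lceil T/L\rceil}\le C\eta+C\sqrt{T\eta^{k+2}/V}\le C\lambda^{(k+2)/2}\beta.
$$

The last step uses (6) and $T\le V\beta^{-k}S^\kappa$. ∎

**Proof of the upper bound in Theorem 1.** Take $a=(1,\dots,1)$ and $\beta=\lambda^2\varepsilon_\star$. If $\beta>c$, the zero input has gap at most $C\lesssim\varepsilon_\star$. Otherwise (6) holds, and $\beta\ge\varepsilon_\star$ implies $T\le\beta^{-k}S^\kappa$. Lemma 9 applies. ∎

### D. Linear Systems

Let $\psi_j$ be an eigenvector of $F$ for $e^{2\pi\mathrm i\alpha_j}$, and define

$$
\gamma_a(\theta)=\sum_{j=1}^ka_j\,\mathrm{Re}\big(e^{2\pi\mathrm i\theta_j}\psi_j\big). \tag{7}
$$

The map $\zeta\mapsto\sum_j\mathrm{Re}(\zeta_j\psi_j)$ is a real-linear isomorphism from $\mathbb C^k$ onto the undamped subspace of $F$. Hence $\gamma_a$ is bi-Lipschitz for $\|\cdot\|_a$, uniformly in $a$. Normalize the eigenvectors so that the torus $\Gamma_1$ with $a=(1,\dots,1)$ lies in $\mathbb B$. Assumptions 1–3 hold for $\Gamma_1$, and the powers of $F$ are bounded.

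**Lower bound in Theorem 3.** Put $r=\varepsilon_{\rm lin}\in[\sigma,1]$. By scaling, the optimal gap on $r\Gamma_1\subset\mathbb B$ is $r$ times the optimal gap on $\Gamma_1$ at noise level $\sigma/r$. Either $\sigma/r=1$ or $T((\sigma/r)^d/M)^\kappa\ge1$. In both cases Theorem 1 gives $\mathrm{Gap}^\star_M(\mathbb B)\gtrsim r$.

**Upper bound in Theorem 3.** Put $\beta=\lambda^2\varepsilon_{\rm lin}$. As before, we may assume that $\beta\le c$, and then $T\le S^\kappa$.

Apply Lemma 8 to every torus (7) whose amplitudes are positive multiples of $C_2\beta$, up to a sufficiently large constant. If $C_2$ is large, then:

- each torus satisfies (6) and $T\le V\beta^{-k}S^\kappa$;
- codewords of different tori are at least $\beta$ apart;
- for every $x_0\in\mathbb B$ and every $t$, the undamped component of $F^tx_0$ is within $C\beta$ of a codeword.

Use the policy of Appendix C on the union of these tables whenever the nearest codeword is within $C_3\beta$ of $(\hat y_t,z_t)$. Otherwise apply $K^\star\hat y_t$ and keep the memory. To keep inputs bounded, replace this last input by zero when $|\hat y_t|$ exceeds a large constant. The event $\mathcal G^c$ again contributes at most $C\sigma$.

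Work on $\mathcal G$. Until the table is first used, and for $t\le t_2=\lceil C\ell\rceil$, we have $|\hat x_t-F^tx_0|\le Ct\delta\le\beta$, provided $\lambda$ is large. By time $t_2$, the damped component of $F^tx_0$ is at most $\beta$. For large $C_3$, the table is therefore used by time $t_2$, unless the horizon has already ended. It remains in use, because the next measured distance is at most

$$
\rho(C_3\beta+\delta)+\delta\le C_3\beta.
$$

The decoding recursion in Lemma 9 now applies to the union of the tables. It gives

$$
|\hat x_t-\bar x(v_t)|\le C\beta,\qquad |\bar x(v_{t+1})-F\bar x(v_t)|\le C\beta.
$$

It also shows that, from a fixed time $t_3=\lceil C\ell\rceil$ onward, $v_{t+1}$ and $v_t^+$ have the same torus and counter.

Bounded powers of $F$ give error at most $C\ell\beta$ up to time $t_3+1$, and propagate this error with only a constant factor. The torus is fixed after time $t_3$. Conditionally on the history through that step, the bound on the jumps in Lemma 9 applies and contributes $\lesssim\beta$. So the gap is $\lesssim\varepsilon_{\rm lin}$.

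**Linear policies.** Put $\hat F=A+B\hat K$ and take $x_0\in\Gamma_1$, so that $|x_t^{\exp}|\ge c_4$ for all $t$. We may assume that the gap is at most $c_4/2$. Jensen's inequality then gives $|\hat F^tx_0|=|\mathbb E\hat x_t|\ge c_4/2$ for $t\le T$.

Apply Young's convolution inequality to the identity

$$
\hat F^t=A^t+\sum_{j<t}\hat F^jB\hat K\,A^{t-1-j}.
$$

Since $A$ is stable, it gives

$$
c\sqrt T\le C+C\Big(\sum_{j<T}\|\hat F^jB\hat K\|_{\rm F}^2\Big)^{1/2},
$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm and the constants do not depend on $\hat K$. For $T\ge T_0$, the Gaussian vector $\hat x_T$ therefore has total variance

$$
\sigma^2\sum_{j<T}\|\hat F^jB\hat K\|_{\rm F}^2\ge c\sigma^2T.
$$

Its expected distance from any fixed point is at least $c\sigma\sqrt T$. This completes the proof of Theorem 3. ∎

### E. Learning from One Demonstration

**Proof of Corollary 4.** The constants in Appendices B and C are common to a uniform class. Put $\beta=\lambda^2\varepsilon_\star$, and again assume that $\beta\le c$.

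Apply Lemma 6 with $a=(1,\dots,1)$ and $\eta=\varepsilon_\star$, and let $T_1=2L\lesssim\varepsilon_\star^{-k}$. If the constant in $\delta$ is large enough, then with probability at least $1-\sigma/T$ every measurement error in the demonstration is at most $\delta$. Work on this event.

Choose any member $(\hat\gamma,\hat\alpha)$ of the class and any phase $\hat\theta$ such that

$$
\max_{t\le T+T_1}\big|y_t^{\exp}-\hat\gamma(\hat\theta+t\hat\alpha)\big|\le\delta,
$$

where $y_t^{\exp}$ are the recorded states. The true expert is feasible, so such a choice exists. The fitted trajectory is within $2\delta$ of the demonstrated one.

For any initial phase $\theta_0$, Lemma 6(i) gives a time $q\le T_1$ at which the demonstrated phase is within $\varepsilon_\star$ of $\theta_0$. Hence

$$
\big|\gamma(\theta_0+t\alpha)-\hat\gamma(\hat\theta+(q+t)\hat\alpha)\big|\le C\varepsilon_\star+2\delta\le C\beta\qquad(0\le t\le T).
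$$

Build the policy of Appendix C for the fitted expert. Lemma 9, with initial phase $\hat\theta+q\hat\alpha$, and the triangle inequality give $\mathrm{Gap}(\hat\pi;\Gamma)\lesssim\varepsilon_\star$. ∎
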